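\documentclass[11pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{Stable and unstable crossovers in variable-exponent subdiffusion\\ and its optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the growth of solutions to variable-exponent subdiffusion of convolution type when the exponent $\alpha(t)=a(t/\theta)$ changes on a long or a short time scale $\theta$. Let the profile $a$ be Lipschitz, $C^1$ near the origin, and valued in a compact subset of $(0,1]$. We prove that on every bounded domain the exponential growth rate is $(\Lambda_\pm+o(1))|\ln\theta|/\theta$, where $\Lambda_\pm=\sup_{s>0}\pm(a(s)-a(0))/s$ and the signs correspond to $\theta\to\infty$ and $\theta\to0$. Hence every nonconstant profile is exponentially unstable, and produces negative concentrations, in at least one of the two limits. The optimal cost grows at twice this rate if the control acts away from the compact support of a nonzero stationary source. For monotone profiles with $\sup a<1$ and $a'(s)=o(1/(s\ln s))$, the other limit is stable uniformly in the time horizon. We also show that the unstable exponents contain an open dense set of Lipschitz exponents on the half-line, and that $(1-\bar\alpha)/(t\ln t)$ is the sharp speed below which all small, late variations of a constant exponent $\bar\alpha$ are stable. The main tool is the Yang--Lee argument for the zeros of partition functions.
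\end{abstract}

\section{Introduction}
\subsection{Model problem}
Transport in heterogeneous media often passes from one diffusive regime to another. A convenient description of such a crossover lets the exponent of the Abel kernel depend on time \cite{QiuGuo,Zheng,ZheLiQiu}:
\begin{equation}\label{kernel}
k(t):=\frac{t^{\alpha(t)-1}}{\Gamma(\alpha(t))}.
\end{equation}
The concentration $u$ in a bounded domain $\Omega\subset\mathbb R^d$ then obeys
\begin{equation}\label{state}
\begin{array}{c}
\p_tu-\p_t(k*\Delta u)=q+c,\quad(\bm x,t)\in\Omega\times(0,T];\\[0.05in]
u(\bm x,0)=0,~\bm x\in\Omega;\qquad u(\bm x,t)=0,~(\bm x,t)\in\p\Omega\times[0,T],
\end{array}
\end{equation}
with a source $q$, a control $c$, and $*$ the convolution in time. Given a target $u_d$, a penalty $\kappa>0$ and a nonempty open set $\omega\subset\Omega$, we consider the optimal cost
\begin{equation}\label{cost}
V_T:=\min_{c\in U_{ad}}\Big\{\frac12\|u-u_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\kappa2\|c\|^2_{L^2(0,T;L^2(\Omega))}\Big\},
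\end{equation}
where
$$
U_{ad}:=\Big\{c\in L^2(0,T;L^2(\Omega)):\ c=0\text{ outside }\omega,\ \int_\Omega c(\bm x,t)\,d\bm x\ge0\text{ for a.e. }t\Big\}.
$$
For $\omega=\Omega$ this is the problem of Li, Liu and Qiu \cite{LiLiuQiu}.

A crossover with profile $a$ and time scale $\theta$ is represented by
\begin{equation}\label{cross}
\alpha(t)=a(t/\theta).
\end{equation}
A large $\theta$ models a slow transition, and a small $\theta$ confines the transition to an initial layer. In either case one expects a solution that connects two ordinary subdiffusions. We ask whether this expectation is correct and, when it is not, whether a control can compensate for the failure.

\subsection{Main contributions}
The theory of \eqref{kernel} has been developed for a fixed exponent on a fixed time interval. Well-posedness was proved in \cite{ZheLiQiu} for $\alpha(0)=1$, in \cite{Zheng} for a Caputo-type model, and in \cite{LiLiuQiu} for \eqref{state}--\eqref{cost}. Later works treat nonuniform time stepping \cite{QiuLi}, stochastic forcing \cite{Dong} and inverse source problems \cite{Hu}. In this theory the variation of the exponent is a perturbation, absorbed by a large exponential weight or by Gr\"onwall's inequality. The resulting estimates allow exponential growth but do not tell whether it occurs. For the different Scarpi operator, \cite{YuaZeg} gives a sufficient condition for positivity and observes numerically that the logarithmic slope of the integrated kernel may leave the range of the exponent. To our knowledge, no instability result is available for \eqref{kernel}--\eqref{state}.

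We show that exponential growth does occur, and we compute its rate. Throughout, exponents are Lipschitz with values in a compact subset of $(0,1]$, and profiles are in addition $C^1$ near $0$. Our main result, Theorem \ref{thm:law}, states that the growth rate of \eqref{state} under \eqref{cross} is
\begin{equation}\label{law}
\big(\Lambda_\pm+o(1)\big)\frac{|\ln\theta|}{\theta},\qquad \Lambda_\pm:=\sup_{s>0}\frac{\pm(a(s)-a(0))}{s},
\end{equation}
with the upper sign as $\theta\to\infty$ and the lower sign as $\theta\to0$. The theorem also gives the rate of each Fourier mode. Its consequences and complements are as follows.

\begin{itemize}
\item \emph{A dichotomy.} Every nonconstant profile is unstable in at least one of the two limits. For a nonconstant monotone profile with $\sup a<1$ and $a'(s)=o(1/(s\ln s))$, and for large $|\ln\theta|$, the model is unstable if $(a(\infty)-a(0))\ln\theta>0$ and stable uniformly in $T$ otherwise (Theorem \ref{thm:dich}). A sufficiently slow increase of the exponent makes \emph{all} modes grow. Any instability destroys the positivity of the concentration (Theorem \ref{thm:state}).

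\item \emph{The optimal cost.} Let the source be stationary, nonzero and compactly supported in $\Omega\setminus\overline\omega$, and let the target be bounded in time. Then $V_T$ grows in $T$ at twice the rate \eqref{law}, for every $\kappa$ (Theorem \ref{thm:cost}). The effect is present on a fixed horizon as well: $\ln(1+V_T)=(2\Lambda_-T+o(1))|\ln\theta|/\theta$ as $\theta\to0$ (Theorem \ref{thm:layer}). Thus shrinking an initial Fickian layer does not recover subdiffusion, although the kernels converge in $L^1(0,T)$.

\item \emph{Perturbations.} The exponents for which this cost grows exponentially form a $W^{1,\infty}(0,\infty)$-open and dense subset of those with $\sup\alpha<1$ (Theorem \ref{thm:generic}). For small variations of a constant $\bar\alpha$ at late times, the bound $|\alpha'(t)|\le\rho/(t\ln t)$ guarantees stability if $\rho<1-\bar\alpha$ and does not if $\rho>1-\bar\alpha$ (Theorem \ref{thm:speed}).
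\end{itemize}
These statements are consistent with the well-posedness theorems cited above. They show how large the constants in such theorems must be.

The mechanism is a lack of scale covariance. In the variable $s=t/\theta$ the kernel acquires the factor $\theta^{a(s)}$, which may move its mass away from $s=0$. This resembles a delay in the diffusion term, a known cause of ill-posedness \cite{Dre}. To treat arbitrary profiles, we regard the Laplace transform of $k$ as a partition function with volume $|\ln\theta|$. Its limiting free energy is a Legendre transform of the profile, which fails to be analytic at $\Lambda_\pm$ when $\Lambda_\pm>0$. The argument of Yang and Lee \cite{YanLee} then forces complex zeros near this point.

The relation between characteristic roots and growth is classical for Volterra equations \cite{Gri,Pru}. Ivanov and Pandolfi \cite{IvaPan} found that zeros of the transformed kernel obstruct controllability to rest, and a finite threshold for stabilization rates appears in \cite{Sis}. We need a quantitative form of this obstruction that is uniform in the exponent, and we obtain it from the argument principle in Lemma \ref{lem:key}.

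In \S\ref{S:ref} we reduce \eqref{state} to a characteristic equation, whose roots are located in \S\ref{S:char}. The state and the optimal cost are treated in \S\ref{S:opt}, and \S\ref{S:end} discusses a stable alternative to \eqref{kernel} and the cases left open.

\section{Reformulation of state equation}\label{S:ref}
\subsection{Notations and preliminaries}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $L^2(L^2)$ for $L^2(0,T;L^2(\Omega))$, and similarly $H^1(L^2)$. The pairing $(v,\varphi):=\int_\Omega v\varphi\,d\bm x$ is bilinear also for complex functions. The Dirichlet eigenvalues of $-\Delta$ are $\lambda_1\le\lambda_2\le\cdots$, with real orthonormal eigenfunctions $\phi_i$. We put $v_i:=(v,\phi_i)$ and $\check H^2:=\{v:\sum_i\lambda_i^2|v_i|^2<\infty\}$. A hat denotes the Laplace transform in time, and $\psi:=\Gamma'/\Gamma$. The positive constant $Q$ may change from line to line. We always take $u_d\in L^\infty(0,\infty;L^2(\Omega))$.

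An \emph{exponent} is a Lipschitz function $\alpha$ on $[0,\infty)$ with $\alpha_*\le\alpha\le1$ for some $\alpha_*>0$. A \emph{profile} is an exponent that is continuously differentiable on some interval $[0,s_1]$. We set $\alpha_0:=\alpha(0)$, $a_0:=a(0)$ and $F:=\hat k$. Since $y\le1/\Gamma(y)\le1$ for $0<y\le1$,
\begin{equation}\label{kbound}
0<k(t)\le\max\{1,t^{\alpha_*-1}\},\qquad |F(z)|\le F(\re z)\le\frac1{\alpha_*}+\frac1{\re z}\quad(\re z>0).
\end{equation}

Three classical facts will be used. The first follows from Harnack's inequality and is the analytic content of the Yang--Lee argument. The second is a form of the minimum modulus theorem \cite[Ch.~I, Theorem 11]{Lev}. The third is Landau's theorem \cite[Ch.~II, Theorem 5b]{Wid}.

\begin{lemma}\label{lem:YL}
Let $H_n$ be holomorphic and zero-free on a domain in $\mathbb C$, and let $L_n>0$. Suppose that the functions $L_n^{-1}\ln|H_n|$ are locally uniformly bounded above, and bounded below at one point. Then a subsequence converges locally uniformly to a harmonic, hence real analytic, function.
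\end{lemma}

\begin{lemma}\label{lem:min}
There is an absolute constant $Q_0$ with the following property. If $G$ is holomorphic near $\{|\zeta-\zeta_0|\le12\eps\}$, $|G|\le K$ on this disc and $G(\zeta_0)=1$, then $|G|\ge K^{-Q_0}$ on some circle with center $\zeta_0$ and radius in $[\eps,2\eps]$.
\end{lemma}

\begin{lemma}\label{lem:Landau}
If the Laplace transform of a nonnegative function has a finite abscissa of convergence $x_1$, then it has no holomorphic continuation to a neighborhood of the real point $x_1$.
\end{lemma}

We also need an elementary estimate.

\begin{lemma}\label{lem:Hardy}
Let $0<\mu\le1$ and $\sigma>0$. Let $E$ be locally absolutely continuous on $[0,\infty)$ with $E(0)=0$ and $I:=\int_0^\infty e^{-\sigma t}t^{\mu-1}|E'(t)|dt<\infty$. Then $G:=t^{\mu-1}E$ satisfies $|z\hat G(z)|\le2I$ for $\re z\ge\sigma$, and $z\hat G(z)\to0$ as $|z|\to\infty$ in this half-plane.
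\end{lemma}
\begin{proof}
We have $|G(t)|\le\int_0^ts^{\mu-1}|E'(s)|ds\to0$ as $t\to0$. Fubini's theorem gives
$$
(1-\mu)\int_0^\infty e^{-\sigma t}t^{\mu-2}\int_0^t|E'(s)|\,ds\,dt\le I,
$$
so that $\int_0^\infty e^{-\sigma t}|G'|dt\le2I$. Both claims follow from $z\hat G=\widehat{G'}$ and the Riemann--Lebesgue lemma.
\end{proof}

\subsection{Characteristic equation}
A function $u\in L^2(L^2)$ is called a solution of \eqref{state} if
\begin{equation}\label{weak}
(u,\varphi)-k*(u,\Delta\varphi)=1*(q+c,\varphi)\quad\text{on }(0,T),\qquad\varphi\in\check H^2.
\end{equation}
The solutions in \cite{LiLiuQiu} have this property. For $u\in L^2(L^2)$, \eqref{weak} is equivalent to the scalar Volterra equations $u_i+\lambda_ik*u_i=1*(q_i+c_i)$, each of which is uniquely solvable. This leads to the growth rates
\begin{equation}\label{gamma}
\gamma(\lambda):=\sup\big(\{0\}\cup\{\re z:\ \re z>0,\ \lambda^{-1}+F(z)=0\}\big),\qquad0<\lambda\le\infty,
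\end{equation}
and to
$$
\gamma_\Omega:=\sup_i\gamma(\lambda_i),\qquad\gamma_\infty:=\gamma(\infty).
$$
The number $\gamma_\infty$ is determined by the zeros of $F$ and does not depend on $\Omega$. We call the model \emph{unstable} if $\gamma_\Omega>0$.

As in \cite{Zheng,LiLiuQiu}, we compare $k$ with the Abel kernel of exponent $\alpha_0$. Write $k=t^{\alpha_0-1}w$, where $w(t):=t^{\alpha(t)-\alpha_0}/\Gamma(\alpha(t))$. From $w'/w=\alpha'(\ln t-\psi(\alpha))+(\alpha-\alpha_0)/t$ we get
\begin{equation}\label{w}
w(0)=1/\Gamma(\alpha_0),\qquad0<w(t)\le Q(1+t),\qquad|w'(t)|\le Q(1+t)(1+|\ln t|).
\end{equation}
Lemma \ref{lem:Hardy} with $\mu=\alpha_0$ and $E=w-w(0)$ therefore shows, for each $\sigma>0$, that
\begin{equation}\label{Finf}
z^{\alpha_0}F(z)\to1\quad\text{as }|z|\to\infty,\ \re z\ge\sigma.
\end{equation}

\begin{theorem}\label{thm:basic}
For every exponent, $\gamma_\infty\le\gamma_\Omega<\infty$, and the following statements hold.

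(i) If $\sigma>\gamma_\infty$, there is $i_0$ such that $|1+\lambda_iF(z)|\ge1/2$ for $i>i_0$ and $\re z\ge\sigma$.

(ii) If $\sigma>\gamma(\lambda_i)$, then $M_{i,\sigma}:=\sup_{\re z\ge\sigma}|1+\lambda_iF(z)|^{-1}$ is finite, and
\begin{equation}\label{mode}
T^{-1}\|u_i\|_{L^2(0,T)}\le\|u_i'\|_{L^2(0,T)}\le M_{i,\sigma}e^{\sigma T}\|q_i+c_i\|_{L^2(0,T)}.
\end{equation}

(iii) For $q,c\in L^2(L^2)$, problem \eqref{state} has a unique solution. For each $\sigma>\gamma_\Omega$ it satisfies $\|\p_tu\|_{L^2(L^2)}\le Qe^{\sigma T}\|q+c\|_{L^2(L^2)}$ with $Q$ independent of $T$. The minimum in \eqref{cost} is attained.
\end{theorem}
\begin{proof}
Let $\sigma>0$. By \eqref{Finf}, outside a compact subset of $\{\re z\ge\sigma\}$ we have $F\ne0$ and $|\arg F|\le3\pi/4$, and hence $|1+\lambda F|\ge1/2$ for all $\lambda>0$. Thus $\gamma_\Omega<\infty$. Hurwitz's theorem applied to $\lambda_i^{-1}+F\to F$ gives $\gamma_\infty\le\gamma_\Omega$. If $\sigma>\gamma_\infty$, then $|F|$ is bounded below on the compact subset, which proves (i).

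The same compactness shows that $M_{i,\sigma}<\infty$ in (ii). Extend $q+c$ by zero beyond $T$. By the Paley--Wiener theorem, $(\hat q_i+\hat c_i)/(1+\lambda_iF)$ is the transform of a function $v$ with
$$
\|e^{-\sigma t}v\|_{L^2(0,\infty)}\le M_{i,\sigma}\|q_i+c_i\|_{L^2(0,T)}.
$$
Uniqueness gives $u_i=1*v$, and \eqref{mode} follows. For $\sigma>\gamma_\Omega$, (i) and (ii) give $\sup_iM_{i,\sigma}<\infty$, and summation yields the estimate in (iii). Finally, the cost is continuous, coercive and convex on the closed convex set $U_{ad}$.
\end{proof}

We call an exponent \emph{uniformly stable} if
\begin{equation}\label{US}
M:=\sup\big\{|1+\lambda F(z)|^{-1}:\ \lambda>0,\ \re z>0\big\}<\infty.
\end{equation}
In this case all the rates \eqref{gamma} vanish. Letting $\sigma\to0$ in \eqref{mode} gives
\begin{equation}\label{USest}
\|\p_tu\|_{L^2(L^2)}\le M\|q+c\|_{L^2(L^2)}\quad\text{for every }T\text{ and every }\Omega.
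\end{equation}

\section{Analysis of characteristic equation}\label{S:char}
\subsection{Growth rate of a crossover}\label{S:law}
Fix a profile $a$ and let $\alpha$ be given by \eqref{cross}. Upper signs refer to $\theta\to\infty$ and lower signs to $\theta\to0$. Put
$$
L:=|\ln\theta|,\qquad b(s):=\pm(a(s)-a_0),\qquad k_a(s):=s^{a(s)-1}/\Gamma(a(s)).
$$
The substitution $t=\theta s$ gives
\begin{equation}\label{Z}
F(L\zeta/\theta)=\theta^{a_0}Z(\zeta),\qquad Z(\zeta):=\int_0^\infty e^{L(b(s)-\zeta s)}k_a(s)\,ds.
\end{equation}
For $x>0$ and $\nu\ge0$ define
$$
p(x):=\max_{s\ge0}\,(b(s)-xs),\qquad\Lambda_\pm(\nu):=\sup_{s>0}\frac{b(s)-\nu}{s},
$$
so that $\Lambda_\pm(0)=\Lambda_\pm$. Since $b$ is bounded and Lipschitz with $b(0)=0$, both functions are finite and nonnegative. They are also nonincreasing, convex and lower semicontinuous, and thus continuous. As $\Lambda_\pm(\nu)=0$ for $\nu\ge1$, we set $\Lambda_\pm(\infty):=0$. The definitions imply
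\begin{equation}\label{dual}
p(x)\le\nu\quad\Longleftrightarrow\quad x\ge\Lambda_\pm(\nu).
\end{equation}
Moreover,
\begin{equation}\label{Laplace}
L^{-1}\ln Z(x)\to p(x)\quad\text{as }L\to\infty,\qquad x>0.
\end{equation}
Indeed, $Z(x)\le e^{(L-1)p(x)}\int_0^\infty e^{b(s)-xs}k_a(s)ds$ for $L\ge1$. The lower bound follows by integrating over an interval on which $b(s)-xs>p(x)-\eps$.

We first describe $Z$ to the right of $\Lambda_\pm$.

\begin{lemma}\label{lem:sector}
Let $x>\Lambda_\pm$ and $b_1:=b'(0)$. Then $L^{a_0}(\zeta-b_1)^{a_0}Z(\zeta)\to1$ uniformly for $\re\zeta\ge x$. In particular, $Z\neq0$ and $|\arg Z|\le3\pi/4$ in this half-plane for large $L$.
\end{lemma}
\begin{proof}
Write $k_a=s^{a_0-1}w$ with $w$ as in \eqref{w}, and note that $b_1\le\Lambda_\pm$. Substituting $s=r/L$, we obtain
$$
L^{a_0}Z(\zeta)-(\zeta-b_1)^{-a_0}=\int_0^\infty e^{-\zeta r}r^{a_0-1}E(r)\,dr,\qquad E(r):=e^{Lb(r/L)}w(r/L)-e^{b_1r}w(0).
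$$
Here $E(0)=0$ and
$$
E'(r)=e^{Lb(r/L)}\big(b'(r/L)w(r/L)+L^{-1}w'(r/L)\big)-b_1e^{b_1r}w(0).
$$
By \eqref{w} and the continuity of $b'$ at $0$, we have $E'(r)\to0$ for each $r>0$. Since $Lb(r/L)\le\Lambda_\pm r$, we also have
$$
|E'(r)|\le Qe^{\Lambda_\pm r}(1+r)(1+|\ln r|),\qquad L\ge1.
$$
Dominated convergence gives $\int_0^\infty e^{-xr}r^{a_0-1}|E'|dr\to0$. Lemma \ref{lem:Hardy} then yields
$$
\sup_{\re\zeta\ge x}|\zeta|\,\big|L^{a_0}Z(\zeta)-(\zeta-b_1)^{-a_0}\big|\to0.
$$
It remains to observe that $|\zeta-b_1|^{a_0}\le Q|\zeta|$ and $|\arg(\zeta-b_1)|<\pi/2$ in the half-plane.
\end{proof}

\begin{theorem}\label{thm:law}
Let $a$ be a profile, let $\alpha(t)=a(t/\theta)$, and put
$$
\nu_\theta(\lambda):=L^{-1}\ln\max\{1,\lambda^{-1}\theta^{-a_0}\}.
$$
As $\theta\to\infty$ (upper sign) or $\theta\to0$ (lower sign),
\begin{equation}\label{uniflaw}
\sup_{0<\lambda\le\infty}\Big|\frac{\theta}{|\ln\theta|}\,\gamma(\lambda)-\Lambda_\pm\big(\nu_\theta(\lambda)\big)\Big|\to0.
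\end{equation}
In particular, both $\gamma_\Omega$ and $\gamma_\infty$ are given by \eqref{law}. As $\theta\to\infty$, the same is true of $\gamma(\lambda_i)$, uniformly in $i$. If $\Lambda_\pm>0$, then for large $L$ the function $F$ has a zero $z_\theta$, with $\theta z_\theta/L\to\Lambda_\pm$.
\end{theorem}
\begin{proof}
By the continuity of $\Lambda_\pm(\cdot)$ on the compact interval $[0,\infty]$, it suffices to prove $\theta\gamma(\lambda)/L\to\Lambda_\pm(\nu)$ along any sequence of pairs $(\theta,\lambda)$ with $L\to\infty$ and $\nu_\theta(\lambda)\to\nu\in[0,\infty]$. Put $\eta:=\lambda^{-1}\theta^{-a_0}\ge0$. By \eqref{Z}, the roots in \eqref{gamma} are the numbers $L\zeta/\theta$ with
$$
H(\zeta):=\eta+Z(\zeta)=0.
$$

For the upper bound, fix $x>\Lambda_\pm(\nu)$. If $\nu=0$, Lemma \ref{lem:sector} shows that $H$ has no zero in $\re\zeta\ge x$ for large $L$. If $\nu>0$, then $p(x)<\nu$. Indeed, either the maximum defining $p(x)$ is attained at $0$ and equals $0$, or it is attained at some $s>0$, where $b(s)-xs<b(s)-\Lambda_\pm(\nu)s\le\nu$. By \eqref{Laplace}, $|Z(\zeta)|\le Z(x)<\eta$ for $\re\zeta\ge x$ and large $L$. In both cases $\limsup\theta\gamma(\lambda)/L\le x$.

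For the lower bound, we may assume that $x_*:=\Lambda_\pm(\nu)>0$, so that $\nu<1$. Since $\eta\ge0$ and $p\ge0$, \eqref{Laplace} gives
$$
L^{-1}\ln H(x)\to P(x):=\max\{\nu,p(x)\},\qquad x>0.
$$
By \eqref{dual}, $P=\nu$ on $[x_*,\infty)$ and $P>\nu$ on $(0,x_*)$. Hence $P$ is not real analytic at $x_*$. Let $0<\eps<x_*$, and suppose that $H$ is zero-free in the disc $|\zeta-x_*|<\eps$ along a subsequence. The positivity of $k_a$ gives $|H(\zeta)|\le H(x_*-\eps)$ in this disc, so Lemma \ref{lem:YL} applies. It shows that $P$ is real analytic on $(x_*-\eps,x_*+\eps)$, a contradiction. Therefore $H$ has a zero in the disc for all large $L$.

This proves \eqref{uniflaw}, and the choice $\eta=0$ gives $z_\theta$. The remaining claims follow from $\gamma_\infty\le\gamma_\Omega$, from $\Lambda_\pm(\nu)\le\Lambda_\pm$, and from $\nu_\theta(\lambda_i)=0$ for all $i$ once $\lambda_1\theta^{a_0}\ge1$.
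\end{proof}

\begin{remark}
The Caputo-type equation $k*\p_tu-\Delta u=q$ of \cite{Zheng} has the characteristic equation $\lambda+zF(z)=0$. Suppose that $\Lambda_->0$ and fix $\lambda\in(0,\infty)$. As $\theta\to0$, the function $H(\zeta)=\lambda\theta^{1-a_0}/L+\zeta Z(\zeta)$ satisfies $L^{-1}\ln H(x)\to p(x)$. The lower bound above therefore gives a root $(\Lambda_-+o(1))L/\theta$ for this model too.
\end{remark}

\begin{remark}
Instability does not require an extreme value of $\theta$. Let $\alpha=0.2$ on $[0,\theta]$ and $\alpha=0.8$ on $[2\theta,\infty)$. If $\gamma(\lambda)=0$ for all $\lambda$, then $F$ omits $(-\infty,0]$ and $\re\sqrt F>0$. Harnack's inequality in the half-plane gives $x|F'(x)|\le2F(x)$, that is,
$$
\int_0^\infty(2-xt)e^{-xt}k(t)\,dt\ge0,\qquad x>0.
$$
For $x=2/\theta$, the contributions of $(0,\theta)$, $(\theta,2\theta)$ and $(2\theta,\infty)$ are at most $2^{0.8}\theta^{0.2}$, $0$ and $-0.4e^{-4}2^{0.8}\theta^{0.8}$. Their sum is negative for $\theta\ge4000$. For such $\theta$ the model is unstable on an interval $\Omega$ of suitable length.
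\end{remark}

\subsection{Stable crossovers}
When $\Lambda_\pm=0$, Theorem \ref{thm:law} does not exclude slower growth. To exclude it, we compare the transform of a monotone kernel with its primitive. Such comparisons go back to Shea and Wainger \cite{SheWai} for convex kernels.

\begin{lemma}\label{lem:mono}
Let $h\ge0$ be nonincreasing, locally absolutely continuous on $(0,\infty)$ and integrable near $0$, with $h(\infty)=0$. For $\re z>0$ put $R:=1/|z|$ and $I:=\int_0^Rh\,dt$. Then $|\hat h(z)|\le3I$. If in addition $th'\le-\delta h$ a.e.\ for some $\delta\in(0,1]$, then
$$
|\eta+\hat h(z)|\ge\delta I/288\quad\text{for all }\eta\ge0.
$$
\end{lemma}
\begin{proof}
Integration by parts gives $|\int_R^\infty e^{-zt}h\,dt|\le2Rh(R)\le2I$, which proves the first claim. For $\xi=X+\ii Y$ with $X\ge0$ and $|\xi|\le1$ we have
$$
\re e^{-\xi}\ge1/6,\qquad\re(1-e^{-\xi})=(1-e^{-X})+e^{-X}(1-\cos Y)\ge|\xi|^2/6.
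$$
If $Rh(R)\le I/24$, the first inequality gives $\re\hat h(z)\ge I/6-I/12$, and the second claim follows. Otherwise we use $z\hat h(z)=\int_0^\infty(1-e^{-zt})(-h')dt$, whose integrand has nonnegative real part, to get
$$
\re\big(z(\eta+\hat h(z))\big)\ge\frac{|z|^2}6\int_0^Rt^2(-h')\,dt\ge\frac{\delta|z|^2}6\int_0^Rth\,dt\ge\frac{\delta h(R)}{12}.
$$
Thus $|\eta+\hat h(z)|\ge\delta Rh(R)/12\ge\delta I/288$.
\end{proof}

Since $|1+\lambda F|^{-1}\le1+|F|/|\lambda^{-1}+F|$, the lemma gives \eqref{US} with $M\le1+864/\delta$ whenever
\begin{equation}\label{slope}
\frac{tk'(t)}{k(t)}=\alpha(t)-1+t\alpha'(t)\big(\ln t-\psi(\alpha(t))\big)\le-\delta\quad\text{a.e.}
\end{equation}
The next theorem also covers profiles for which \eqref{slope} fails.

\begin{theorem}\label{thm:stable}
Let $a$ be a profile with $\sup a<1$ and $a'(s)\,s\ln s\to0$ as $s\to\infty$. Suppose that $b=\pm(a-a_0)$ satisfies one of the following conditions:

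(i) $b$ is nonincreasing;

(ii) for some $s_0>0$, $b$ is nonincreasing on $[0,s_0]$ and $\sup_{s\ge s_0}b(s)<0$.

\noindent Then $a(t/\theta)$ is uniformly stable for all sufficiently large (upper sign) or sufficiently small (lower sign) $\theta$, with a bound on $M$ that depends only on $\sup a$.
\end{theorem}
\begin{proof}
Put $\delta:=(1-\sup a)/2$ and $h:=e^{Lb}k_a$, so that $F(z)=\theta^{a_0}\hat h(\theta z)$. It suffices to bound $|\hat h|/|\eta+\hat h|$ for $\eta\ge0$. We have
$$
sh'/h=a-1+y,\qquad y(s):=sb'(s)\big[L\pm(\ln s-\psi(a(s)))\big].
$$
Fix $\eps\in(0,1/2)$. Where $|\ln s|\ge\eps L$, we have $|y|\le Q(\eps)|a'(s)\,s\ln s|$, and this is at most $\delta$ for large $L$. Where $|\ln s|\le\eps L$, the square bracket lies in $(0,2L)$ for large $L$, so that $y\le0$ if $b'\le0$. In case (i) it follows that $sh'\le-\delta h$ a.e., and Lemma \ref{lem:mono} completes the proof.

In case (ii), let $b_*:=-\sup_{s\ge s_0}b(s)\in(0,1)$ and $\eps:=b_*/4$. The inequality $(s^\delta h)'\le0$ can fail only on $[s_0,e^{\eps L}]$. There $h\le Qe^{-b_*L}$ and $(s^\delta h)'\le QLs^\delta h$. Define
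$$
h_1(s):=s^{-\delta}\int_s^\infty\max\{0,(r^\delta h(r))'\}\,dr.
$$
Both $h_1$ and $s^\delta(h+h_1)$ are nonincreasing. Moreover, $h_1\le QLe^{(2\eps-b_*)L}s^{-\delta}$, and $h_1=0$ beyond $e^{\eps L}$. As $1-\delta\ge a_0$, and $h\ge Q^{-1}s^{a_0-1}$ on $(0,1/L)$, we obtain for all $R>0$
$$
\int_0^Rh_1\,ds\le QLe^{-b_*L/4}\min\{R,1\}^{a_0},\qquad\int_0^Rh\,ds\ge\frac{\min\{R,1\}^{a_0}}{QL}.
$$
The ratio of these integrals tends to $0$ uniformly in $R$. Applying Lemma \ref{lem:mono} to $h+h_1$ and to $h_1$, we find, uniformly for $\re z>0$ and $\eta\ge0$,
$$
|\eta+\hat h(z)|\ge\Big(\frac\delta{288}-o(1)\Big)\int_0^{1/|z|}h\,ds,\qquad|\hat h(z)|\le(3+o(1))\int_0^{1/|z|}h\,ds.
$$
This gives the required bound.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $a$ be a nonconstant profile and $\alpha(t)=a(t/\theta)$.

(i) We have $\gamma_\Omega\ge\gamma_\infty>0$ for all sufficiently large $\theta$ or for all sufficiently small $\theta$.

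(ii) Suppose also that $a$ is monotone, $\sup a<1$ and $a'(s)\,s\ln s\to0$ as $s\to\infty$. For large $|\ln\theta|$, we have $\gamma_\infty>0$ if $(a(\infty)-a_0)\ln\theta>0$, and $\alpha$ is uniformly stable if $(a(\infty)-a_0)\ln\theta<0$.
\end{theorem}
\begin{proof}
At least one of $\Lambda_+$ and $\Lambda_-$ is positive, so (i) follows from Theorem \ref{thm:law}. In the first case of (ii), $b(\infty)>0$ and the same theorem applies. In the second case, $b$ is nonincreasing and Theorem \ref{thm:stable} applies.
\end{proof}

\subsection{Perturbations of the exponent}
Let $\mathcal A$ be the set of exponents with $\sup\alpha<1$, an open subset of $W^{1,\infty}(0,\infty)$.

\begin{theorem}\label{thm:generic}
The set $\{\alpha\in\mathcal A:\gamma_\infty>0\}$ is open and dense in $\mathcal A$. Every $\alpha\in\mathcal A$ can be moved into this set by adding a function in $C_c^\infty(0,\infty)$ that is arbitrarily small in any prescribed $C^m$ norm.
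\end{theorem}
\begin{proof}
By \eqref{kbound}, uniform convergence of exponents implies locally uniform convergence of their transforms. Openness thus follows from Hurwitz's theorem.

Now let $\alpha\in\mathcal A$ have $\gamma_\infty=0$, and let $0<\eps<1-\sup\alpha$. Put
$$
\mu:=\limsup_{\theta\to\infty}\frac1{\ln\theta}\ln\int_\theta^{2\theta}k\,dt\in[\alpha_*,1].
$$
Choose $\theta_n\to\infty$ along which this upper limit is attained, and set $L_n:=\ln\theta_n$. Summation over dyadic intervals gives $\int_0^tk\,ds\le Q(\delta)(1+t)^{\mu+\delta}$ for each $\delta>0$. Hence
\begin{equation}\label{Fsmall}
F(y)\le Q(\delta)y^{-\mu-\delta},\qquad0<y\le1.
\end{equation}
Take $\beta\in C_c^\infty(1/2,3)$ with $0\le\beta\le1$ and $\beta=1$ on $[1,2]$. Let $k_n$ and $F_n$ correspond to the exponent $\alpha(t)+\eps\beta(t/\theta_n)$. It suffices to prove that $F_n$ has a zero in $\re z>0$ for all large $n$.

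Suppose that this fails along a subsequence, and consider
$$
H_n(\zeta):=F(L_n\zeta/\theta_n),\qquad\widetilde H_n(\zeta):=F_n(L_n\zeta/\theta_n),\qquad\re\zeta>0.
$$
These functions are zero-free and bounded in modulus by $1/\alpha_*+\theta_n/(L_n\re\zeta)$. At each fixed $x>0$ they are at least $e^{-1}\int_0^1k\,dt$ for large $n$. By Lemma \ref{lem:YL}, along a further subsequence $L_n^{-1}\ln|H_n|\to v$ and $L_n^{-1}\ln|\widetilde H_n|\to\tilde v$, with $v$ and $\tilde v$ harmonic.

The difference $k_n-k$ is supported in $[\theta_n/2,3\theta_n]$ and bounded by $1$. Therefore
$$
|\widetilde H_n(x)-H_n(x)|\le3\theta_n^{1-x/2}.
$$
It follows that $\tilde v=v$ on $(2,\infty)$, and then on $(0,\infty)$ by analyticity. On the other hand, \eqref{Fsmall} gives $v(x)\le\mu$. Since $\Gamma$ decreases on $(0,1]$, we have $k_n\ge\theta_n^\eps k$ on $[\theta_n,2\theta_n]$, and thus $\tilde v(x)\ge\mu+\eps-2x$. This is a contradiction for $x<\eps/2$.
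\end{proof}

Smallness of a perturbation thus does not ensure stability. What ensures it is the decay of the derivative, for which we can identify both the rate and the constant. For $\bar\alpha\in(0,1)$, $\rho>0$, $t_0>1$ and $\eps>0$, let $\mathcal A(\rho,t_0,\eps)$ consist of all $\alpha\in\mathcal A$ with
$$
\alpha=\bar\alpha\ \text{ on }[0,t_0],\qquad|\alpha-\bar\alpha|\le\eps,\qquad|\alpha'(t)|\le\frac\rho{t\ln t}\ \text{ for a.e. }t>t_0.
$$

\begin{theorem}\label{thm:speed}
(i) If $\rho<1-\bar\alpha$, then for large $t_0$ and small $\eps$ every exponent in $\mathcal A(\rho,t_0,\eps)$ is uniformly stable.

(ii) If $\rho>1-\bar\alpha$, then for all $t_0$ and $\eps$ the set $\mathcal A(\rho,t_0,\eps)$ contains an exponent with $\gamma_\infty>0$ that equals $\bar\alpha$ outside a bounded interval.
\end{theorem}
\begin{proof}
In case (i), $tk'/k\le\bar\alpha+\eps-1+\rho(1+Q/\ln t_0)$, so \eqref{slope} holds.

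For (ii), fix $\rho_1\in(1-\bar\alpha,\rho)$. We first construct a kernel whose transform has a zero. For large $N$ put
$$
h_0(s):=\begin{cases}s^{\bar\alpha-1},&0<s\le1,\\1,&1\le s\le N,\\\max\{(s/N)^{\bar\alpha-1-\rho_1},\,s^{\bar\alpha-1}\},&s\ge N,\end{cases}
\qquad z_0:=\frac1N+\ii.
$$
Lemma \ref{lem:mono} gives $|\hat h_0(z_0)|\le3/\bar\alpha$. Let $\chi(s):=\max\{0,\min\{1,s-1,N-s\}\}$, and for $C\in\mathbb C$ define the real function
$$
g(s):=\chi(s)s^{-1}\big(Ce^{\ii s}+\overline Ce^{-\ii s}\big).
$$
Then $|g|+|sg'|\le8|C|$ and $\hat g(z_0)=CI_N+\overline CJ_N$, where
$$
I_N:=\int_1^N\chi(s)e^{-s/N}\frac{ds}s,\qquad J_N:=\int_1^N\chi(s)e^{-s/N}e^{-2\ii s}\frac{ds}s.
$$
Here $I_N\to\infty$, whereas one integration by parts shows that $J_N$ is bounded. For large $N$, the real-linear equation $\hat g(z_0)=-\hat h_0(z_0)$ therefore has a solution with $|C|\le3/(\bar\alpha(I_N-|J_N|))$, which tends to $0$. Fix $N$ so large that $h:=h_0+g$ is positive and $|sg'|/(1+g)\le\rho_1-(1-\bar\alpha)$. Then $\hat h(z_0)=0$. The function $\beta(s):=\ln(s^{1-\bar\alpha}h(s))$ is Lipschitz, is supported in some interval $[1,S]$, and satisfies $|s\beta'|\le\rho_1$.

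Now set $\alpha(t):=\bar\alpha+\beta(t/\theta)/\ln\theta$. Since $|\alpha'(t)|\,t\ln t\le\rho_1\ln(S\theta)/\ln\theta$, this exponent belongs to $\mathcal A(\rho,t_0,\eps)$ for large $\theta$. The substitution $t=\theta s$ and dominated convergence give
$$
\Gamma(\bar\alpha)\theta^{-\bar\alpha}F(\zeta/\theta)\to\int_0^\infty e^{-\zeta s}e^{\beta(s)}s^{\bar\alpha-1}ds=\hat h(\zeta)\quad\text{as }\theta\to\infty,
$$
locally uniformly in $\re\zeta>0$. By Hurwitz's theorem, $F$ has a zero with positive real part for large $\theta$.
\end{proof}

\section{Analysis of optimal control}\label{S:opt}
In this section the source is stationary, $q(\bm x,t)=f(\bm x)$ with $f\in L^2(\Omega)$. We work with the truncated transform and the size of the state,
$$
U(z):=\int_0^Te^{-zt}u(t)\,dt,\qquad\mathcal N:=1+\|u\|_{L^2(L^2)}.
$$
Let $\varphi\in\check H^2$ satisfy $(c(t),\varphi)=0$ for a.e.\ $t$. Extending $u$ by zero beyond $T$, we get from \eqref{weak}
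\begin{equation}\label{trunc}
(U(z),\varphi)-F(z)(U(z),\Delta\varphi)=z^{-2}(f,\varphi)+\mathcal R(z,\varphi),
\end{equation}
where
$$
\mathcal R(z,\varphi):=-\int_T^\infty e^{-zt}\big[t(f,\varphi)+k*(u,\Delta\varphi)\big]dt.
$$
By \eqref{kbound}, $\int_T^\infty e^{-\sigma(t-T)}k(t-s)dt\le1/\alpha_*+1/\sigma$ for $s\le T$. Hence, for $\re z\ge\sigma>0$,
\begin{equation}\label{rem}
\|U(z)\|\le\sqrt T\,\mathcal N,\qquad|\mathcal R(z,\varphi)|\le Q(1+\sigma^{-2})(1+T)\,\mathcal Ne^{-\sigma T}\big(\|\varphi\|+\|\Delta\varphi\|\big),
\end{equation}
where $Q$ depends only on $\alpha_*$ and $\|f\|$.

\subsection{Growth and sign of the state}
\begin{theorem}\label{thm:state}
Let $c=0$ and $f_i\ne0$. Then
\begin{equation}\label{modegrowth}
\lim_{T\to\infty}\frac1T\ln\big(1+\|u_i\|_{L^2(0,T)}\big)=\gamma(\lambda_i).
\end{equation}
If $\gamma(\lambda_i)>0$, then the negative part $u^-:=\max\{-u,0\}$ satisfies, even when $f\ge0$,
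\begin{equation}\label{neg}
\limsup_{T\to\infty}\frac1T\ln\big(1+\|u^-\|_{L^2(L^2)}\big)\ge\gamma(\lambda_i).
\end{equation}
\end{theorem}
\begin{proof}
The upper bound in \eqref{modegrowth} follows from \eqref{mode}. Let $z_*$ be any root of $1+\lambda_iF$ with $x_*:=\re z_*>0$. We apply \eqref{trunc} to the solution $u_i\phi_i$ with source $f_i\phi_i$, taking $\varphi=\phi_i$ and $z=z_*$. The left-hand side vanishes, and \eqref{rem} gives
$$
|f_i|\le Q(1+T)\big(1+\|u_i\|_{L^2(0,T)}\big)e^{-x_*T}
$$
with $Q$ independent of $T$. This proves \eqref{modegrowth}.

Suppose that the upper limit in \eqref{neg} is smaller than $x_*$. Then the transform of $v^-:=(u^-,|\phi_i|)$ is holomorphic in $\re z>x_0$ for some $x_0\in(0,x_*)$. Consider
$$
v:=(|u|,|\phi_i|)=(u,|\phi_i|)+2v^-\ge|u_i|.
$$
The abscissa of convergence $x_1$ of $\hat v$ is finite by Theorem \ref{thm:basic}. We have $x_1\ge x_*$, because $\hat u_i=f_iz^{-2}/(1+\lambda_iF)$ has a pole at $z_*$. For large real $z$,
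$$
\hat v(z)=\frac1{z^2}\sum_j\frac{f_j\,(\phi_j,|\phi_i|)}{1+\lambda_jF(z)}+2\widehat{v^-}(z).
$$
Near the positive real axis $\re F>0$, so $|1+\lambda_jF|\ge1$ and the series converges uniformly there. The right-hand side thus continues $\hat v$ holomorphically along $(x_0,\infty)$, which contains $x_1$. This contradicts Lemma \ref{lem:Landau}.
\end{proof}

By Theorem \ref{thm:law}, if $\Lambda_+>0$ and $\theta$ is large, then every nonzero stationary source produces such growing negative values.

\subsection{Optimal cost on long horizons}
The next lemma turns a zero of $F$ into a lower bound for the state that holds for all controls, of any size. Its constant does not involve the Lipschitz constant of $\alpha$.

\begin{lemma}\label{lem:key}
Let $f\ne0$ have compact support in $\Omega\setminus\overline\omega$. There is $Q_1\ge1$, depending only on $f$, $\Omega$, $\omega$ and $\alpha_*$, with the following property. Let $\sigma>0$, and let $D\subset\{\re z\ge\sigma\}$ be a closed disc that contains a zero of $F$, with $|F|\ge r>0$ on $\p D$. Then for all $T>0$, all $c\in L^2(L^2)$ vanishing outside $\omega$, and all integers $n\ge1$ with $rn^2\ge1$,
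\begin{equation}\label{key}
1\le Q_1^n\,B\,(1+T)\,\mathcal N\big[(rn^2)^{-n}+e^{-\sigma T}\big],\qquad B:=(1+\sigma^{-2})\int_{\p D}\Big|\frac{z^2F'(z)}{F(z)}\Big|\,|dz|.
\end{equation}
\end{lemma}
\begin{proof}
The Fourier transform of $f$ is not identically zero. Hence there is a unit vector $\bm e$ for which the entire function $\Phi(\tau):=\int_\Omega f(\bm x)e^{\tau\bm e\cdot\bm x}d\bm x$ is not identically zero. By the maximum principle we can choose $\tau\in\mathbb C$ with
$$
|\tau|=n,\qquad|\Phi(\tau)|\ge\max_{|\tau'|=1}|\Phi(\tau')|>0.
$$
Take $\chi_n\in C_c^\infty(\Omega\setminus\overline\omega)$, equal to $1$ near the support of $f$, whose derivatives of order $l\le2n+2$ are bounded by $(Qn)^l$ \cite[Theorem 1.4.2]{Hor}. For $\varphi:=\chi_ne^{\tau\bm e\cdot\bm x}$, Leibniz's rule gives
\begin{equation}\label{test}
\|\Delta^j\varphi\|\le Q^nn^{2j},\qquad(f,\Delta^j\varphi)=\tau^{2j}\Phi(\tau),\qquad0\le j\le n+1.
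\end{equation}
We apply \eqref{trunc} to $\Delta^j\varphi$, multiply by $z^2F^j$ and sum over $0\le j\le n$. The left-hand side telescopes:
$$
z^2(U,\varphi)-z^2F^{n+1}(U,\Delta^{n+1}\varphi)=\Phi(\tau)\sum_{j=0}^n\tau^{2j}F^j+z^2\sum_{j=0}^nF^j\mathcal R(z,\Delta^j\varphi).
$$
Next we multiply by $F'F^{-n-1}/(2\pi\ii)$ and integrate over $\p D$. The second term on the left becomes holomorphic in $D$ and drops out. For $j<n$, the function $F'F^{j-n-1}$ has a primitive along $\p D$. For $j=n$, the argument principle gives the number $m\ge1$ of zeros of $F$ in $D$. Therefore
$$
m\,\tau^{2n}\Phi(\tau)=\frac1{2\pi\ii}\int_{\p D}\frac{z^2F'}F\Big[F^{-n}(U,\varphi)-\sum_{j=0}^nF^{j-n}\mathcal R(z,\Delta^j\varphi)\Big]dz.
$$
On $\p D$ we have $|F|^{j-n}\le r^{j-n}\le n^{2(n-j)}$. By \eqref{rem} and \eqref{test}, the modulus of the square bracket is at most
$$
Q^n(1+\sigma^{-2})(1+T)\,\mathcal N\big[r^{-n}+(n+1)n^{2n+2}e^{-\sigma T}\big].
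$$
Dividing by $n^{2n}|\Phi(\tau)|$ and absorbing $(n+1)n^2$ into $Q_1^n$ gives \eqref{key}.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $f\ne0$ have compact support in $\Omega\setminus\overline\omega$. For every exponent and every $\kappa>0$,
$$
\lim_{T\to\infty}\frac1{2T}\ln(1+V_T)=\gamma_\infty.
$$
In particular, for the crossover \eqref{cross} this limit is given by \eqref{law}.
\end{theorem}
\begin{proof}
For the lower bound we may assume $\gamma_\infty>0$. Let $0<\sigma<\gamma_\infty$, and choose a disc $D$ as in Lemma \ref{lem:key} around a zero of $F$ with real part larger than $\sigma$. Given $\eps>0$, take $n:=\lceil\eps T\rceil$. For large $T$ we have $(rn^2)^{-n}\le e^{-\sigma T}$, so that the optimal states satisfy
$$
\liminf_{T\to\infty}T^{-1}\ln\mathcal N\ge\sigma-\eps\ln Q_1.
$$
They also satisfy
\begin{equation}\label{NV}
\mathcal N\le1+\|u_d\|_{L^2(L^2)}+\sqrt{2V_T}\le Q(1+T)\sqrt{1+V_T}.
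\end{equation}
Letting $\eps\to0$ and $\sigma\to\gamma_\infty$ proves the lower bound.

For the upper bound we remove finitely many modes, as is usual in stabilization \cite{Tri}. Let $\sigma>\gamma_\infty$, and take $i_0$ from Theorem \ref{thm:basic}(i). The functions $1,\phi_1,\dots,\phi_{i_0}$ are linearly independent on $\omega$. Indeed, a combination that vanishes on $\omega$ vanishes on $\Omega$ by analyticity, and applying $\Delta$ shows that the coefficients of the $\phi_i$, and then that of $1$, are zero. Hence there is $c_0\in L^2(\Omega)$, vanishing outside $\omega$, with
$$
(c_0,1)=0,\qquad(c_0,\phi_i)=-f_i\quad(i\le i_0).
$$
The stationary control $c_0$ is admissible and gives $u_i=0$ for $i\le i_0$. For the other modes, \eqref{mode} holds with $M_{i,\sigma}\le2$. Thus $V_T\le Q(1+T)^3e^{2\sigma T}$, and we let $\sigma\to\gamma_\infty$.
\end{proof}

\begin{remark}
The localization of the control is essential here. Let $\omega=\Omega$ as in \cite{LiLiuQiu}, and choose $\varphi\in C_c^\infty(\Omega)$ with $(\varphi,1)=(f,1)$. The control $c=\varphi-(1*k)\Delta\varphi-f$ has zero mean and produces $u=t\varphi$, so $V_T\le Q(1+T)^3$. The results of \S\ref{S:char} and Theorem \ref{thm:state} concern the state equation alone and do not depend on $\omega$.
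\end{remark}

\subsection{Optimal cost on a fixed horizon}
We finally keep $T$ fixed and shrink the layer in which the exponent varies.

\begin{theorem}\label{thm:layer}
Let $a$ be a profile, let $\alpha(t)=a(t/\theta)$, and let $f\ne0$ have compact support in $\Omega\setminus\overline\omega$. Denote by $u^0$ the solution of \eqref{state} with $c=0$. For fixed $T>0$ and $\kappa>0$,
$$
\lim_{\theta\to0}\frac\theta{|\ln\theta|}\ln\big(1+\|u^0\|_{L^2(L^2)}\big)=\Lambda_-T,\qquad\lim_{\theta\to0}\frac\theta{|\ln\theta|}\ln(1+V_T)=2\Lambda_-T.
$$
\end{theorem}
\begin{proof}
We use the notation of \S\ref{S:law} with the lower sign. Let $x>\Lambda_-$ and $\sigma:=xL/\theta$. For small $\theta$, Lemma \ref{lem:sector} gives $M_{i,\sigma}\le2$ for all $i$. Hence $\|u^0\|_{L^2(L^2)}\le Qe^{xTL/\theta}$ by \eqref{mode}. Since $0\in U_{ad}$, both upper bounds follow.

For the lower bounds we may assume $\Lambda_->0$. As $p$ is continuous and $p(\Lambda_-)=0$, every sufficiently small $\eps>0$ satisfies $12\eps<\Lambda_-$ and $Q_0\,p(\Lambda_--12\eps)<1/2$. By \eqref{Laplace}, $Z(\Lambda_-)=e^{o(L)}$ and
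$$
\max_{|\zeta-\Lambda_-|\le12\eps}\Big|\frac{Z(\zeta)}{Z(\Lambda_-)}\Big|\le\frac{Z(\Lambda_--12\eps)}{Z(\Lambda_-)}=e^{L(p(\Lambda_--12\eps)+o(1))}.
$$
For small $\theta$, Lemma \ref{lem:min} therefore gives a circle with center $\Lambda_-$ and radius in $[\eps,2\eps]$ on which $|Z|\ge e^{-L/2}=\theta^{1/2}$. Let $D$ be the image of the enclosed disc under $\zeta\mapsto L\zeta/\theta$. It contains the zero $z_\theta$ of Theorem \ref{thm:law}. By \eqref{Z} and $a_0\le1$, Lemma \ref{lem:key} applies with
$$
\sigma=(\Lambda_--2\eps)L/\theta,\qquad r=\theta^{3/2},\qquad n=\lceil(1+2\Lambda_-T)/\theta\rceil,
$$
and $Q_1$ is independent of $\theta$. For small $\theta$ we have $\sigma\ge1$, so \eqref{kbound} gives $|F'|\le Q$ on $D$ and $B\le Q(L/\theta)^3\theta^{-3/2}$. Moreover, $rn^2\ge\theta^{-1/2}$, which implies
$$
(rn^2)^{-n}\le e^{-nL/2}\le e^{-\sigma T}.
$$
Inequality \eqref{key} now yields, uniformly over all controls,
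$$
\ln\mathcal N\ge\sigma T-n\ln Q_1-\ln\big(2B(1+T)\big)\ge(\Lambda_--2\eps)\frac{TL}\theta-\frac Q\theta.
$$
We apply this to $c=0$ and, using \eqref{NV}, to the optimal control. Letting first $\theta\to0$ and then $\eps\to0$ completes the proof.
\end{proof}

\begin{remark}
The profile $a(s)=0.7+0.3e^{-s}$ is used in \cite{QiuGuo} to show that the kernel \eqref{kernel} can approach a power law on an adjustable time scale. Here $\Lambda_-=0.3$. As $\theta\to0$, the kernels converge in $L^1(0,T)$ to $t^{-0.3}/\Gamma(0.7)$, while for $f$ as in Theorem \ref{thm:layer} the solutions of \eqref{state} have size
$$
\|u^0\|_{L^2(L^2)}=\theta^{-(0.3T+o(1))/\theta}.
$$
Similarly, take any profile with $\sup a<1$ and $\Lambda_->0$. Along the family \eqref{cross}, the constant in \cite[Theorem 4.2]{LiLiuQiu} is at least $\exp(Q^{-1}TQ_*\ln Q_*)$ for large $Q_*:=\|\alpha'\|_{L^\infty}$.

Increasing layers behave differently. Let $a$ be nondecreasing and satisfy the assumptions of Theorem \ref{thm:stable}. As $\theta\to0$, the multipliers $(1+\lambda_iF)^{-1}$ are uniformly bounded and converge pointwise to $(1+\lambda_iz^{-a(\infty)})^{-1}$. By Plancherel's theorem on $\re z=1$ and dominated convergence, $u^0$ converges in $H^1(L^2)$ to the solution with constant exponent $a(\infty)$.
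\end{remark}

\section{Concluding remarks}\label{S:end}
Whether the kernel \eqref{kernel} describes a crossover between two subdiffusions depends on the direction of the crossover and on its time scale, measured in the unit in which $t^{\alpha(t)}$ is evaluated. Smoothness, monotonicity and the bounds $0<\alpha<1$ do not prevent exponential growth. Condition \eqref{slope} is a simple sufficient test for stability.

The term $t\alpha'(t)\ln t$ in \eqref{slope} disappears if the exponent prescribes the local slope of the kernel, that is, if \eqref{kernel} is replaced by
$$
\tilde k(t):=\exp\int_1^t\frac{\alpha(s)-1}s\,ds.
$$
For any measurable $\alpha$ with values in a compact subset of $(0,1)$, Lemma \ref{lem:mono} applies to $\tilde k$ with $\delta=1-\sup\alpha$. The resulting model satisfies \eqref{USest} for crossovers in both directions and on all time scales.

Several cases remain open. Theorem \ref{thm:stable} does not cover all profiles with $\Lambda_\pm=0$, for instance those with $a(0)=1$ or those that return to their initial value. Theorem \ref{thm:speed} leaves out $\rho=1-\bar\alpha$. We have also not determined which stable crossovers preserve positivity.

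\end{document}
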